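# Sharp dimension thresholds for the fully Bayesian LASSO and its generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a shrinkage prior on the scale parameter keeps the posterior proper when the number of predictors $m$ exceeds the sample size $n$. We determine when this posterior is consistent. For LASSO, group LASSO and bridge priors (exponent below 2) with fixed Gamma-type or polynomial-tailed hyperpriors, we give a necessary and sufficient condition. We assume a correctly specified error density, a well-conditioned random design with independent sub-Gaussian components, and nonzero coefficients of comparable size. With a bounded number of signals and a Gamma prior on the regularization parameter, the Bayesian LASSO is consistent exactly when $m=o(n^{4/3})$ under normal errors. Under asymmetric Laplace errors, and every other error law in our class, the condition is $m=o(n^2)$. For normal errors, a standard Gaussian design and a fixed signal, we also obtain exact limits. If $n^{1/2}\ll m\ll n^{4/3}$, the LASSO posterior contracts at rate $(m^3/n^4)^{1/10}$ with an explicit constant. Credible intervals for the nonzero coefficients then have coverage tending to zero, whereas they are valid if $m\ll n^{1/2}$. If $n^{4/3}\ll m\ll n^2$, the posterior of the error variance collapses to zero. The thresholds are the same for conditional and unconditional priors.

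**Keywords and phrases:** Bayesian LASSO, Bridge regression, Credible interval, Group LASSO, Posterior consistency, Variance estimation.

## 1. INTRODUCTION

Bayesian regularized regression learns the error scale and the amount of shrinkage together with the coefficients, and it supplies interval estimates (Kyung et al. [10]; Park and Casella [13]). Consider the model

$$y_i=x_i'\beta+e_i/\sigma,\qquad i=1,\dots,n,\tag{1}$$

where $\beta\in\mathbb R^m$, $\sigma>0$ and the $e_i$ are independent with density $\zeta$. The standard normal density gives mean regression, and the asymmetric Laplace density (ALD) gives quantile regression. Split $\beta$ into groups $\beta_j$ of a fixed size $d$. For a fixed $0<q<2$, use the prior

$$p(\beta\mid\eta)\propto\eta^{m/q}\exp\{-\eta F(\beta)\},\qquad F(\beta)=\sum_j\|\beta_j\|^q,\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. This covers the LASSO ($d=q=1$), the group LASSO ($q=1$) and the bridge ($d=1$). Given a probability density $g$, there are two usual ways to complete the model.

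(i). *Conditional prior.* Here $\eta=\lambda\sigma^q$, $p(\sigma)\propto1/\sigma$, and $\lambda\sim g$ independently of $\sigma$.

(ii). *Unconditional prior.* Here $\eta\sim g$ independently of $\sigma$, which has a continuous positive probability density. In this case we put $\lambda=\eta$.

Park and Casella [13] used (i) with a Gamma prior on $\lambda^2$. Li et al. [11] used (ii) with a Gamma prior on $\eta^2$. Cai and Sun [4] recommended (i) with a Gamma prior on $\lambda$. For a broad class of likelihoods and designs of full row rank, they proved that the invariant prior on $\sigma$ gives a proper posterior with the conditional prior and an improper one with the unconditional prior. Their results say when the posterior exists for $m>n$. They leave three questions about what it learns.

- How many predictors can there be before consistency fails?
- Is the error variance estimated correctly, and does conditioning on the scale matter for this?
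- When do the credible intervals have their nominal coverage?

Earlier theory mostly treats other settings. Armagan et al. [2] proved consistency for $m=o(n)$ with known variance and a prior scale tuned to $n$. Castillo et al. [6] showed, for normal means and a deterministic $\lambda$, that the LASSO posterior does not contract at the rate of its mode. Bhattacharya et al. [3] proved suboptimality for normal means with a prior on the global scale. Song and Liang [15] obtained nearly optimal rates for heavy-tailed priors with a very small global scale. Moran et al. [12] showed that conjugate priors can underestimate the error variance and recommended independent priors. The preprint [20] studies efficient inference on this variance under adaptive shrinkage. To our knowledge, no sharp dimension threshold or exact rate is known for the hierarchical models (i) and (ii).

We answer the three questions for random designs and a correctly specified $\zeta$. The second and third are treated for normal errors, a standard Gaussian design and a fixed signal. The mechanism is as follows. The prior cost of the true signals pushes $\eta$ down, which inflates the inactive coefficients. Their combined contribution to the fit resembles normal noise. If the errors are not normal, the log-likelihood resists this at order $n$. If they are normal and $m>n$, it resists only at order $n^2/m$.

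The quantity $n^2/m$ and the statistic $\|X'y\|^2$ are familiar from signal detection and variance estimation (Dicker [7]; Ingster et al. [8]; Verzelen and Gassiat [18]). We also use the testing method of Schwartz [14] and the prior-mass method for lower bounds as in Castillo [5]. The usual bound on the marginal likelihood through Kullback–Leibler neighborhoods is too crude for normal errors. The main new step is a second-order evaluation of the marginal likelihood with matching constants.

Section 2 gives the consistency criterion, and Section 3 gives the exact limits. Section 4 discusses their scope. The proofs are in the appendices.

## 2. A NECESSARY AND SUFFICIENT CONDITION FOR CONSISTENCY

The data follow (1) with parameters $(\beta^*,\sigma^*)$, where $m$ and $\beta^*$ may depend on $n$. Both families of priors are closed under a change of the unit of $y$, so we take $\sigma^*=1$. The hyperpriors do not depend on $n$. Throughout, $c$ and $C$ are positive constants free of $n$, which may change from line to line.

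**Condition A.** The density $\zeta$ is continuous, and for some $k_1>0$,
$$-C(1+|e|^{k_1})\le\log\zeta(e)\le C-c|e|^{k_1}.$$
Either $\zeta$ is standard normal (the *normal case*), or it is not a centered normal density (the *non-normal case*).

**Condition B.** The rows of the design matrix $X$ are $x_i=\Omega\xi_i$, where the $m\times m$ matrix $\Omega$ has singular values in $[c,C]$. The $\xi_i$ are i.i.d. and independent of the errors. Their entries are independent and uniformly sub-Gaussian, with mean 0 and variance 1.

**Condition C.** The set $S$ of nonzero groups of $\beta^*$ has $s\ge1$ elements, and $c\le\sqrt s\,\|\beta^*_j\|\le C$ for $j\in S$.

**Condition D.** As $x\to\infty$, $\log g(x)=-bx^k+o(x^k)$. Either $k=1$ and $b\ge0$, or $1<k\le2/q$ and $b>0$.

Condition A corresponds to the continuous members of the likelihood class of Cai and Sun [4]. Condition D covers a Gamma prior on $\lambda^k$ and, with $b=0$, densities with polynomial tails. Define

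$$K_n=m^{q/2}s^{1-q/2}+m^{qk/2},\qquad N_n=\begin{cases}\min(n,\ n^2/m)&\text{in the normal case,}\\ n&\text{in the non-normal case.}\end{cases}\tag{3}$$

Write $\omega=1/\sigma$ and $U_\delta=\{\|\beta-\beta^*\|\le\delta,\ |\omega-1|\le\delta\}$. The posterior is *consistent* if its mass on $U_\delta$ tends to 1 in probability for every $\delta>0$.

**Theorem 1.** *Assume Conditions A–D. Under either prior (i) or prior (ii), the posterior is consistent if and only if $K_n=o(N_n)$.*

Table 1 lists the consequences for bounded $s$.

*Table 1. Necessary and sufficient conditions for consistency when $s$ is bounded*

| Penalty | Hyperprior | Normal errors | ALD and other non-normal errors |
|---|---|---|---|
| LASSO, group LASSO | Gamma on $\lambda^2$ | $m=o(n)$ | $m=o(n)$ |
| LASSO, group LASSO | Gamma on $\lambda$, or polynomial tails | $m=o(n^{4/3})$ | $m=o(n^2)$ |
| Bridge | Gamma on $\lambda$, or polynomial tails | $m=o(n^{4/(2+q)})$ | $m=o(n^{2/q})$ |

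**Remark 1.** Under Conditions A–C and with fixed hyperparameters, the priors of [11] and [13] are inconsistent whenever $m\ge cn$. The prior of [4] remains consistent well beyond $m=n$. The gain comes from placing the Gamma prior on $\lambda$ instead of $\lambda^2$. Conditioning on $\sigma$ does not change the threshold.

**Remark 2.** For the LASSO with $k=1$, $m\ge n$ and growing $s$, the criterion is $m^3s=o(n^4)$ in the normal case and $ms=o(n^2)$ otherwise. These limits are imposed by the prior. With normal errors and a Gaussian design, the scaled LASSO estimates both $\beta$ and $\sigma$ consistently when $s\log m=o(n)$ (Sun and Zhang [16]).

## 3. EXACT LIMITS UNDER THE NORMAL LIKELIHOOD

In this section we strengthen the assumptions.

**Condition E.** The errors and the entries of $X$ are independent standard normal variables, and $d=1$. The nonempty set $S$ and the nonzero coefficients $\beta_S^*$ are fixed. Condition D holds with $k=1$.

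We write $Y_n\rightsquigarrow y$ if the posterior mass of $\{\|Y_n-y\|>\delta\}$ tends to 0 in probability for every $\delta>0$.

### 3.1 Contraction and collapse

Let $A=F(\beta^*)$ and $\nu=\Gamma(3/q)/\Gamma(1/q)$. Put $b_*(x)=bx^{q/2}$ under prior (i) and $b_*(x)=b$ under prior (ii). Define

$$r_n=\left\{q\nu^{q/2}(A+b)\frac{m^{1+q/2}}{n^2}\right\}^{1/(4+q)},\qquad\eta_n=\left(\frac{\nu m}{r_n^2}\right)^{q/2}\asymp(mn^2)^{q/(4+q)}.\tag{4}$$

**Theorem 2.** *Assume Condition E and prior (i) or (ii). Suppose $m^{1+q/2}/n^2\to\gamma\in[0,\infty]$.*

*(a). If $\gamma=0$ and $m/n^{q/2}\to\infty$, then*
$$\|\beta-\beta^*\|/r_n\rightsquigarrow1,\qquad\eta/\eta_n\rightsquigarrow1,\qquad\omega^2\rightsquigarrow1.$$

*(b). If $0<\gamma<\infty$, then $\|\beta-\beta^*\|^2+\omega^2\rightsquigarrow1$ and $\operatorname{dist}(1-\omega^2,\ \arg\min H)\rightsquigarrow0$, where*
$$H(h)=\frac{h^2}4+\gamma\left(\frac\nu h\right)^{q/2}\{A+b_*(1-h)\},\qquad0<h\le1.\tag{5}$$

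*(c). If $\gamma=\infty$ and $m=o(n^{2/q})$, then $\omega^2\rightsquigarrow0$ and $\|\beta-\beta^*\|^2\rightsquigarrow1$.*

*In all three cases, $\beta_S\rightsquigarrow\beta_S^*$.*

For the LASSO, $r_n=\{\sqrt2(\|\beta^*\|_1+b)\}^{1/5}(m^3/n^4)^{1/10}$. The variable $h$ in (5) is the fraction of the error variance that the posterior attributes to the inactive predictors. In case (c) they absorb all of it, under either prior. Making the prior independent of $\sigma$ therefore does not prevent the variance from being underestimated in this model.

**Remark 3.** The two priors differ at the threshold. Under (ii), the minimizer of $H$ is
$$\min\big[1,\ \{q\nu^{q/2}(A+b)\gamma\}^{2/(4+q)}\big],$$
so the estimated variance decreases continuously to zero as $\gamma$ grows. Under (i) with $b>0$, it jumps to zero.

To see this, write $H(h)=h^2/4+\gamma\Phi(h)$, where $\Phi$ is strictly decreasing. The ratio $(1-h^2)/[4\{\Phi(h)-\Phi(1)\}]$ tends to 0 at both ends of $(0,1)$. It thus attains its maximum $\gamma_c$ at some $h_c<1$. For $\gamma>\gamma_c$, the only minimizer of $H$ is 1. At $\gamma=\gamma_c$, both $h_c$ and 1 are minimizers. Since $\Phi$ decreases, every minimizer for $\gamma<\gamma_c$ is at most $h_c$. This is compatible with the unimodality theorem of [4], which holds for given $\lambda$.

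### 3.2 Credible intervals

Let $\hat\beta_S$ be the least squares estimator that uses only the active predictors $X_S$.

**Theorem 3.** *Assume Condition E, prior (i) or (ii), $q\le1$ and $m=o(n^{4/(2+q)})$. Put $m_n^*=n^{(4-3q)/(2q)}$.*

*(a). If $m/m_n^*\to0$, the total variation distance between the posterior of $\beta_S$ and $N(\hat\beta_S,n^{-1}I)$ tends to 0 in probability. The equal-tailed credible interval for each $\beta_j$, $j\in S$, has asymptotically nominal coverage.*

*(b). If $m/m_n^*\to\infty$, then for each $j\in S$,*
$$\frac n{\eta_n}(\beta_j-\beta_j^*)\rightsquigarrow-q|\beta_j^*|^{q-1}\operatorname{sign}(\beta_j^*).$$
*The coverage of the equal-tailed credible interval of any fixed level tends to 0.*

**Remark 4.** For the LASSO, $m_n^*=\sqrt n$. For $q\le2/3$ we have $m_n^*\ge n^{4/(2+q)}$, so these intervals are valid throughout the range of consistency. This range of exponents includes the value $q=1/2$ used in [4]. The shift in (b) has the form that Knight and Fu [9] found for penalized estimators in fixed dimension. Here its size is determined by the posterior of $\eta$.

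## 4. CONCLUSION AND DISCUSSION

Under Conditions A–D, consistency of the fully Bayesian LASSO, group LASSO and bridge is decided by comparing $K_n$ with $N_n$. Within our class, the normal law is the only error law that changes this comparison. Under Condition E, the LASSO loses valid intervals at $m\asymp n^{1/2}$, and it loses consistency and the error variance at $m\asymp n^{4/3}$.

The results are asymptotic and concern the whole posterior. A point estimate may behave better than a posterior draw. The hyperparameters are fixed, so tuning them by cross validation, as suggested in [4], is not covered. The statements for the ALD assume that the errors follow that law. We do not determine the constants of Theorem 2 for correlated designs, or the coverage of intervals beyond the range of consistency.

## APPENDIX A

Let $\theta=(\beta,\omega,\eta)$ and let $\Pi$ be its prior. Put $u=\beta-\beta^*$ and $\varepsilon=y-X\beta^*$. Write $X_0$ and $\beta_0$ for the inactive columns and coefficients. Let $P_\theta$ be the law of the data under $\theta$, and let $P$ be the true law. Set
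$$R=dP_\theta/dP,\qquad M_n=\int R\,d\Pi .$$
For an event $T$ and a parameter set $\mathcal A$,

$$E\Big[1_T\int_{\mathcal A}R\,d\Pi\Big]=\int_{\mathcal A}P_\theta(T)\,d\Pi.\tag{6}$$

If $P(T)\to1$, Markov's inequality shows that the posterior mass of $\mathcal A$ is $O_P\big(M_n^{-1}\int_{\mathcal A}P_\theta(T)\,d\Pi\big)$.

Write $\beta=\eta^{-1/q}B$. Under the prior, the groups $B_j$ are i.i.d. and independent of $(\omega,\lambda)$, and $F(B_S)\sim\text{Gamma}(sd/q,1)$. Let $\nu$ be the variance of one coordinate of $B$. For $d=1$ this agrees with Section 3. Put $\tau^2=m\nu\eta^{-2/q}$, the prior mean of $\|\beta\|^2$ given $\eta$.

The function $x\mapsto\exp(-x^{q/2})$ is completely monotone, so (2) is a scale mixture of normals (see West [19]):

$$\beta_j\mid W_j,\eta\sim N(0,D_jI_d),\qquad D_j=\tau^2W_j/m.\tag{7}$$

The $W_j$ are i.i.d. with mean 1. They have all moments because $B_j$ does. By concavity and subadditivity of $x^{q/2}$,

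$$\tfrac12\{F(\beta^*+u)+F(\beta^*-u)\}\le F(\beta^*)+F(u).\tag{8}$$

Finally, for large $\eta$ and uniformly for $\omega$ in a compact subset of $(0,\infty)$, the prior density of $(\omega,\eta)$ is at least $\exp(-C\eta^k)$. When $k=1$ it equals $\exp\{-b_*(\omega^2)\eta+o(\eta)\}$.

**Lemma 1.** *Let $\varrho^2=\omega^2+\|\beta\|^2$. There are a constant $C_0$ and events $T_0$ with $P(T_0)\to1$ such that $\Theta_0=\{C_0^{-1}\le\varrho\le C_0\}$ satisfies*
$$\int_{\Theta_0^c}P_\theta(T_0)\,d\Pi\le Ce^{-cn}.$$
*Moreover, for every function $f\ge0$,*
$$\int_{\Theta_0}f(B,\lambda)\,d\Pi\le C\,Ef(B,\lambda),\tag{9}$$
*where the expectation is under the proper prior of $(B,\lambda)$. In particular, $P(M_n<\infty)\to1$.*

*Proof.* Under $P_\theta$, the second moment of $y_i/\varrho$ is bounded below and its fourth moment is bounded above, uniformly in $\theta$. By the Paley–Zygmund inequality, $P_\theta(|y_i|\ge c_0\varrho)\ge2c_0$ for some $c_0>0$. Let $Y^*$ be the $\lceil c_0n\rceil$th largest $|y_i|$. The inequalities of Markov and Hoeffding give a constant $C_1$ with
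$$P_\theta\big(Y^*/\varrho\notin[C_1^{-1},C_1]\big)\le2e^{-cn}.$$
Take $T_0=\{C_2^{-1}\le Y^*\le C_2\}$ with $C_2$ large, and $C_0=C_1C_2$. This proves the lemma for the proper prior (ii).

Under (i), write $y=\omega(\lambda^{-1/q}XB+e)$. For fixed $(\lambda,B,X,e)$, both $Y^*$ and $\varrho$ are proportional to $\omega$, and their ratio is free of $\omega$. Integrating $d\omega/\omega$ over $T_0$ gives $2\log C_2$, and integrating it over $\Theta_0$ gives $2\log C_0$. Both claims follow. □

**Lemma 2.** *For all small $\delta>0$,*
$$E(\log M_n)_-\le C_\delta K_n+\kappa(\delta)N_n,$$
*where $\kappa(\delta)\to0$ as $\delta\to0$.*

*Proof.* Let $\eta_0=(2\nu m/\delta^2)^{q/2}$. For $\eta\in[\eta_0,\eta_0+1]$ we have $\tau^2\le\delta^2/2$ and $\eta F(\beta^*)+\eta^k\le C_\delta K_n$.

Suppose first that $N_n=n$. We use a standard symmetrization (cf. Agapiou et al. [1]). By (8) and the arithmetic–geometric mean inequality,
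$$\Pi(\|u\|\le\delta\mid\eta)\ge e^{-\eta F(\beta^*)}\,\Pi(\|\beta\|\le\delta\mid\eta)\ge\tfrac12e^{-\eta F(\beta^*)}.$$
Thus $\Pi(U_\delta)\ge e^{-C_\delta K_n}$. Condition A and uniform integrability give $E|\log R|\le n\kappa(\delta)$ on $U_\delta$. Jensen's inequality on $U_\delta$ proves the claim.

It remains to treat the normal case with $m>n$. By (7), integrating out $\beta_0$ given the $W_j$ replaces $R$ by
$$\bar R=\frac{\phi(y;X_S\beta_S,V)}{\phi(y;X\beta^*,I)},\qquad V=\omega^2I+X_0DX_0',\tag{10}$$
where $\phi$ is the normal density and $D$ is the diagonal matrix formed from the $D_j$.

Define a probability measure $Q$ as follows. Let $\eta$ be uniform on $[\eta_0,\eta_0+1]$. Given $\eta$, let $\omega^2$ be uniform on the interval where $E(V_{11}\mid\omega,\eta)\in[1,1+1/m]$. Let $u_S$ have the prior law of $\beta_S$ given $\eta$, and let the inactive $W_j$ have their prior law. For small $\delta$ we have $\omega^2\in[1/2,2]$. By (8),
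$$E_Q\log(dQ/d\Pi)\le C_\delta K_n+\log(Cm)\le C_\delta K_n.$$
Jensen's inequality gives $\log M_n\ge Y-C_\delta K_n$, where $Y=E_Q\log\bar R$.

Since $Ee^Y\le1$, we have $EY_+\le1$. Since $V\succeq I/2$, the formula for the Kullback–Leibler divergence between normal laws gives
$$-EY\le C\,E\|V-I\|_F^2+E\|X_Su_S\|^2.$$
Given $(\omega,\eta)$, the off-diagonal entries of $V$ have mean zero. Every entry has variance at most $C\sum_jED_j^2\le C\delta^4/m$, by Condition B. Hence $E\|V-I\|_F^2\le C\delta^4n^2/m+1$. Also $E\|X_Su_S\|^2\le Cns/m\le CK_n$. The claim follows from $EY_-=EY_+-EY$. □

**Lemma 3.** *Suppose $K_n=o(N_n)$. For each $\delta>0$ there are events $T$ with $P(T)\to1$ and $P_\theta(T)\le Ce^{-cN_n}$ for all $\theta\in\Theta_0\setminus U_\delta$.*

*Proof.* The hypothesis implies $N_n\to\infty$ and $\log m=o(n)$. Under $P_\theta$, we have $\varepsilon_i=\xi_i'\tilde u+\omega e_i$ with $\tilde u=\Omega'u$. Let $\|\cdot\|_\circ$ be the Euclidean norm in the normal case and the maximum norm otherwise.

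We claim that there is $\delta'>0$, free of $n$, such that each $\theta\in\Theta_0\setminus U_\delta$ satisfies at least one of the following.

1. The laws of $\varepsilon_i$ and $e_i$ are at Kolmogorov distance at least $\delta'$.
2. $\|\tilde u\|_\circ\ge\delta'$.

Otherwise, take a sequence along which both quantities tend to 0 and $(\omega,\|\tilde u\|)\to(\omega_0,t_0)\ne(1,0)$. By Lindeberg's theorem, $e_1$ has the law of $\omega_0e_1+t_0Z$, where $Z$ is an independent standard normal variable. If $t_0=0$, comparing variances gives $\omega_0=1$, which is excluded. If $t_0>0$, we are in the non-normal case and $\omega_0<1$. Iterating the identity in law then shows that $e_1$ is centered normal, a contradiction.

For the first alternative, require the empirical distribution function of the $\varepsilon_i$ to be within $\delta'/2$ of the distribution function of $e_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, both error probabilities are at most $2e^{-cn}$.

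For the second, let $\psi$ be truncation at a large fixed level, and put $\mu_\theta=E_\theta\{\xi_i\psi(\varepsilon_i)\}$. Under $P$ this mean is zero. Since $E_\theta(\xi_i\varepsilon_i)=\tilde u$, Bessel's inequality gives
$$\|\mu_\theta-\tilde u\|^2\le E_\theta\{\psi(\varepsilon_i)-\varepsilon_i\}^2\le\delta'^2/4$$
uniformly on $\Theta_0$, if the level is large enough. So $\|\mu_\theta\|_\circ\ge\delta'/2$. The vectors $\xi_i\psi(\varepsilon_i)-\mu_\theta$ are uniformly sub-Gaussian.

In the non-normal case, require $\|n^{-1}\sum_i\xi_i\psi(\varepsilon_i)\|_\infty\le\delta'/4$. This fails with probability at most $2me^{-cn}$ under $P$. It holds with probability at most $2e^{-cn}$ under $P_\theta$.

In the normal case, let $\bar\mu_1$ and $\bar\mu_2$ be the averages of $\xi_i\psi(\varepsilon_i)$ over the two halves of the sample. Then
$$\bar\mu_1'\bar\mu_2-\|\mu_\theta\|^2=(\bar\mu_1-\mu_\theta)'\bar\mu_2+\mu_\theta'(\bar\mu_2-\mu_\theta).$$
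A union bound over a $1/2$-net of the sphere gives $\|\bar\mu_2\|^2\le C(m+n)/n$, except with probability $e^{-n}$. Given $\bar\mu_2$, the first term is sub-Gaussian with variance proxy $C\|\bar\mu_2\|^2/n$. The second has variance proxy $C/n$. Hence the requirement $\bar\mu_1'\bar\mu_2\le\delta'^2/8$ has both error probabilities at most $C\exp\{-cn^2/(m+n)\}$, and $n^2/(m+n)\ge N_n/2$.

Let $T$ be the event that the requirements for both alternatives hold. □

*Proof of Theorem 1.* If $K_n=o(N_n)$, Lemma 2 gives $M_n\ge\exp\{-o_P(N_n)\}$. Consistency follows from (6) and Lemmas 1 and 3.

For the converse, we first show that

$$\Pi(U_\delta)\le C\exp\{-\Psi(\delta)K_n\},\qquad\Psi(\delta)\to\infty\ \text{ as }\delta\to0.\tag{11}$$

Given $\eta$, the density of $\beta$ is at most $(C\sqrt m/\tau)^m$. A ball of radius $\delta$ has volume at most $(C\delta/\sqrt m)^m$. So the part of $U_\delta$ with $\tau\ge\sqrt\delta$ has mass at most $C(C\sqrt\delta)^m$. This is of the required form, since $K_n\le2m$.

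On the remaining part, $\eta\ge\eta_1:=(\nu m/\delta)^{q/2}$. For small $\delta$, at least half of the active groups have $\|\beta_j\|\ge\|\beta_j^*\|/2$, so $F(B_S)\ge c\eta_1s^{1-q/2}$. By Chernoff's bound for the Gamma law, this has prior probability at most
$$2^{sd/q}\exp(-c\,\delta^{-q/2}m^{q/2}s^{1-q/2}).$$
If $k>1$, we also use $\lambda\ge c\eta_1$, which has prior probability at most $C\exp(-c\,\delta^{-qk/2}m^{qk/2})$. Taking the smaller bound and using $s\le m^{q/2}s^{1-q/2}$ proves (11).

Now suppose $K_n\ge cN_n$ along a subsequence. Then $K_n\to\infty$ along it, and Lemma 2 gives $E(\log M_n)_-\le CK_n$. Hence $M_n\ge e^{-\Psi(\delta)K_n/2}$ with probability at least $1-2C/\Psi(\delta)$. By (6) and (11),
$$\int_{U_\delta}R\,d\Pi\le e^{-3\Psi(\delta)K_n/4}$$
with probability tending to 1. For small $\delta$ and large $n$, the posterior mass of $U_\delta$ is therefore at most $e^{-\Psi(\delta)K_n/4}$ with probability greater than $1/2$. □

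## APPENDIX B

Assume Condition E, and define
$$H_n(h)=\frac{n^2h^2}{4m}+\Big(\frac{\nu m}h\Big)^{q/2}\{A+b_*(1-h)\}.$$
The argument of Lemma 2 loses a factor $EW_1^2$ in the first term. We remove it by letting the law of the $W_j$ depend on the data.

**Lemma 4.** *Suppose $m\ge n^{q/2}$. Let $h=h(n)\in(0,1-c]$ satisfy $nh/m\to0$. Then $\log M_n\ge-\{1+o_P(1)\}H_n(h)$.*

*Proof.* Call a term *negligible* if it is $o_P(H_n(h))$. Since $H_n(h)\ge cm^{q/2}$, terms of order $\log n$ are negligible.

*Step 1: a change of measure.* We construct a data-dependent probability measure $Q$. Draw $\eta$ uniformly from $(\nu m/h)^{q/2}+[0,1]$, so that $\tau^2/h\to1$. Draw $\omega^2$ uniformly from $1-\tau^2(m-s)/m+[0,1/n]$, and $u_S$ uniformly from $[0,1/n]^s$. Up to a negligible term, these draws contribute at most the second term of $H_n(h)$ to $\log(dQ/d\Pi)$. All estimates below are uniform in these draws.

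Put $a=n\tau^2/m$ and $J=ma^2$. Then $a\to0$, $J/n\to0$, $J\sim n^2h^2/m$ and $D_j=aW_j/n$. Terms of order $1+\sqrt J$ are negligible.

Let $\varepsilon^\circ=\varepsilon-X_Su_S$, so that $\|\varepsilon^\circ\|^2=\|\varepsilon\|^2+o_P(1)$. Choose an orthonormal basis of $\mathbb R^n$ whose first vector is $\varepsilon^\circ/\|\varepsilon^\circ\|$. In this basis, write the $j$th inactive column as $(z_j,\tilde X_j)$. Because $\varepsilon^\circ$ is independent of $X_0$, all these coordinates are independent standard normal variables.

Fix bounded functions $\chi$ and $\varphi$ with $E\chi(z)=E\varphi(W)=0$, where $z\sim N(0,1)$ and $W$ has the prior law of $W_1$. Given the data, draw the $W_j$ independently, with density
$$1+\tfrac a2\chi(z_j)\varphi(W_j)$$
relative to the prior. This is a density for large $n$. Under the joint law of the data and the draws, the pairs $(z_j,W_j)$ are i.i.d. given $\eta$, have unchanged marginals, and are independent of the $\tilde X_j$. Define
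$$\alpha_1=E\{\chi(z)(z^2-1)\}\,E\{W\varphi(W)\},\qquad\alpha_2=E\chi(z)^2\,E\varphi(W)^2,\qquad w_2=EW^2.$$
Chebyshev's inequality gives, up to negligible terms,

$$\sum_j\log\{1+\tfrac a2\chi(z_j)\varphi(W_j)\}=\frac{\alpha_2J}8,\qquad n\sum_jD_j(z_j^2-1)=\frac{\alpha_1J}2.\tag{12}$$

Similarly, both $\sum_jD_j^2$ and $\sum_jD_j^2z_j^2$ equal $\{w_2+o_P(1)\}J/n^2$. Also $\sum_jD_j^4(1+z_j^2)=O_P(a^2J/n^4)$, and
$$d_0:=\omega^2+\sum_jD_j-1=O_P\{(1+\sqrt J)/n\}.$$

*Step 2: the determinant.* In the chosen basis, the matrix $V$ in (10) has blocks
$$V_{11}=1+d_0+\sum_jD_j(z_j^2-1),\qquad V_{21}=\sum_jD_jz_j\tilde X_j,\qquad V_{22}=(1+d_0)I+G,$$
where $G=\sum_jD_jG_j$ and $G_j=\tilde X_j\tilde X_j'-I$. The $G_j$ are independent and centered, with $EG_j^2=nI$ and $E\operatorname{tr}G_j^4\le Cn^4$. Let $\tilde E$ denote expectation over the $\tilde X_j$ alone.

We have $\tilde E(\operatorname{tr}G)^2\le2n\sum_jD_j^2=o_P(1)$. In $\operatorname{tr}G^2$, each $n^{-2}\operatorname{tr}G_j^2$ tends to 1 in $L^1$, and the sum of the cross terms has conditional second moment at most $Cn^2(\sum_jD_j^2)^2$. Thus $\operatorname{tr}G^2=\{w_2+o_P(1)\}J$. Using $\operatorname{tr}(G_jG_lG_jG_l)\le\operatorname{tr}(G_j^2G_l^2)$,
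$$\tilde E\operatorname{tr}G^4\le Cn^4\sum_jD_j^4+3n^3\Big(\sum_jD_j^2\Big)^2=O_P(a^2J+J^2/n)=o_P(J).$$
The Cauchy–Schwarz inequality gives $\operatorname{tr}G^3=o_P(J)$. Apply $\log(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, to the eigenvalues of $G/(1+d_0)$. Up to a negligible term,

$$\log\det V_{22}\le-w_2J/2.\tag{13}$$

*Step 3: the quadratic form.* Given the $(z_j,W_j)$, the vector $V_{21}$ is normal, so $\|V_{21}\|^2=\{w_2+o_P(1)\}J/n$. Expand
$$GV_{21}=\sum_{j,l}D_jD_lz_lG_j\tilde X_l .$$
The terms with $j=l$ are independent and centered. Those with $j\ne l$ are orthogonal in $L^2$. Therefore
$$\tilde E\|GV_{21}\|^2\le Cn^3\sum_jD_j^4z_j^2+Cn^2\sum_jD_j^2\sum_lD_l^2z_l^2=o_P(J/n).$$
Since $V_{22}^{-1}=I-V_{22}^{-1}(d_0I+G)$ and $\|V_{22}^{-1}\|\le\omega^{-2}\le C$, we obtain
$$V_{21}'V_{22}^{-1}V_{21}=\{w_2+o_P(1)\}J/n.$$
By (12), the Schur complement $\varsigma=V_{11}-V_{21}'V_{22}^{-1}V_{21}$ tends to 1 in probability. Up to a negligible term,

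$$n(\varsigma-1)=(\alpha_1/2-w_2)J.\tag{14}$$

*Step 4: conclusion.* We have
$$\log\bar R=-\tfrac12\log\det V_{22}-\tfrac12\log\varsigma-\frac{\|\varepsilon^\circ\|^2}{2\varsigma}+\frac{\|\varepsilon\|^2}2.$$
By (13) and (14), this is at least $(\alpha_1-w_2)J/4$ up to a negligible term. Subtracting the first sum in (12) leaves
$$(\alpha_1/4-\alpha_2/8-w_2/4)J.$$
Let $\chi$ and $\varphi$ approximate $z^2-1$ and $W-1$ in $L^2$. Then $\alpha_1$ and $\alpha_2$ approach $2(w_2-1)$, so the coefficient of $J$ approaches $-1/4$.

Thus, for every $\delta>0$, we can choose $Q$ so that
$$\log\bar R-\log(dQ/d\Pi)\ge-(1+\delta)H_n(h)$$
with joint probability tending to 1. With $P$-probability tending to 1, this event has $Q$-probability at least $1/2$. In that case $M_n\ge\frac12e^{-(1+\delta)H_n(h)}$. □

*Proof of Theorem 2.* Put $h_n=r_n^2$ in case (a), and $h_n=1$ otherwise. In the three cases, respectively, put
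$$L_n=H_n(r_n^2),\qquad L_n=\frac{n^2}m\min H,\qquad L_n=(\nu m)^{q/2}\{A+b_*(0)\}.$$
The hypotheses give
$$cm^{q/2}\le L_n=o\{\min(m,n)\},\qquad n^2h_n^2/m=O(L_n).$$
In particular, $nh_n/m\to0$ and $\log^2n=o(L_n)$. Apply Lemma 4 with $h=r_n^2$ in case (a). In the other cases, apply it with fixed $h<1$ and use continuity at $h=1$. This gives

$$\log M_n\ge-\{1+o_P(1)\}L_n.\tag{15}$$

For the matching upper bound, let $z=X'\varepsilon/\|\varepsilon\|$ and
$$T=T_0\cap\Big\{\big|\|\varepsilon\|^2/n-1\big|\le n^{-1/3},\ \ \|z\|^2\le m+\sqrt m\log n,\ \ \|z_S\|\le\log n\Big\}.$$
Then $P(T)\to1$. Put $v=\omega^2+\|u\|^2$. Under $P_\theta$,

$$\varepsilon\sim N(0,vI),\qquad z\mid\varepsilon\sim N\big(\|\varepsilon\|u/v,\ I-uu'/v\big).\tag{16}$$

For fixed $\delta>0$, (16) gives $P_\theta(T)\le Ce^{-cn}$ if $\theta\in\Theta_0$ and either $|v-1|>\delta$ or $\|u_S\|>\delta$. By (9) and the lower-tail Chernoff bound for $\sum_{j\notin S}B_j^2$,
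$$\Pi\big(\Theta_0\cap\{\|\beta_0\|^2<(1-\delta)\tau^2\}\big)\le Ce^{-cm}.$$
Hence, by (6) and (15), for some $\delta_n\to0$ the posterior concentrates on
$$\mathcal G_n=\Theta_0\cap\big\{|v-1|\le\delta_n,\ \ \|u_S\|\le\delta_n,\ \ \|u\|^2\ge(1-\delta_n)\tau^2\big\}.$$
This proves $v\rightsquigarrow1$ and $\beta_S\rightsquigarrow\beta_S^*$.

Put $\mu=\|\varepsilon\|\|u\|/v$. By (16), for $x\ge0$,
$$E_\theta\big(e^{-x\|z\|^2}\mid\varepsilon\big)\le(1+2x)^{-(m-1)/2}\exp\{-x\mu^2/(1+2x)\}.$$
Since $\log(1+2x)\ge2x-2x^2$,
$$\log P_\theta\big(\|z\|^2\le m+\sqrt m\log n\mid\varepsilon\big)\le x(1+\sqrt m\log n)+mx^2-\frac{x\mu^2}{1+2x}.$$
Fix $K\ge2$ with $K^2>1+4/q$. Let $\bar h=\min(\|u\|^2,Kh_n)$ and take $x=n\bar h/(2m)$, which tends to 0 uniformly. Then, uniformly on $\mathcal G_n$,

$$\log P_\theta(T)\le-\frac{n^2\bar h^2}{4m}+o(L_n).\tag{17}$$

Next put
$$\Xi=F(B_S)+b\lambda=\eta\{F(\beta_S)+b_*(\omega^2)\}.$$
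By (9) and Condition D, $\int_{\Theta_0}e^{(1-\delta)\Xi}d\Pi\le C_\delta$ for $0<\delta<1/3$. Let $\mathcal A$ be the part of $\mathcal G_n$ where $n^2\bar h^2/(4m)+\Xi>(1+3\delta)L_n$. By (17),
$$\int_{\mathcal A}P_\theta(T)\,d\Pi\le C_\delta\sup_{\mathcal A}P_\theta(T)e^{-(1-\delta)\Xi}\le e^{-(1+\delta)L_n+o(L_n)}.$$
By (15), the posterior mass of $\mathcal A$ tends to 0. The posterior therefore concentrates on a subset of $\mathcal G_n$ where

$$\frac{n^2\bar h^2}{4m}+\Big(\frac{\nu m}{\tau^2}\Big)^{q/2}\{A+b_*(\omega^2)\}\le\{1+o(1)\}L_n.\tag{18}$$

On $\mathcal G_n$ we have $\tau^2\le\{1+o(1)\}\|u\|^2$ and $\omega^2=1-\|u\|^2+o(1)$.

In case (a), $L_n\sim(1/4+1/q)n^2r_n^4/m$. By the choice of $K$, (18) forces $\bar h=\|u\|^2$, and so $\omega\to1$. With $t_1=\|u\|^2/r_n^2$ and $t_2=\tau^2/r_n^2$, it becomes
$$t_1^2/4+t_2^{-q/2}/q\le1/4+1/q+o(1).$$
On $\{0<t_2\le t_1\}$, the left side has compact sublevel sets and a unique minimum at $(1,1)$. Hence $t_1$ and $t_2$ tend to 1, which proves (a).

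In case (b), $\bar h=\|u\|^2$ for large $n$, and (18) keeps $\tau$ away from zero. It gives $H(\min\{\|u\|^2,1\})\le\min H+o(1)$, which proves (b).

In case (c), $b_*(\omega^2)\ge b_*(0)$, so (18) gives $\tau^2\ge1-o(1)$. Thus $\|u\|^2\to1$ and $\omega^2\to0$. □

## APPENDIX C

*Proof of Theorem 3.* Put $\bar\eta=0$ in case (a) and $\bar\eta=\eta_n$ in case (b). By (4), $\eta_n/\sqrt n$ tends to 0 in case (a) and to infinity in case (b). In both cases $\eta_n=o(n)$.

*Step 1: localization.* We claim that $|\eta-\bar\eta|/(\bar\eta+\sqrt n)\rightsquigarrow0$. By passing to subsequences, we may assume that either $m/n^{q/2}\to\infty$ or $m=O(n^{q/2})$. In the first situation the claim follows from Theorem 2(a).

The second situation arises only in case (a), and there $m=o(\sqrt n)$. By Theorem 1 we may assume that $F(\beta)\ge A/2$ and that $\omega$ is near 1. Given $(\beta,\omega)$, the posterior density of $\eta$ is proportional to $\eta^{m/q}e^{-\eta F(\beta)}g(c'\eta)$, where $c'$ is $\omega^q$ or 1. Let $x=\delta\sqrt n$ and $0<\kappa<1$. For large $n$, the ratio of the masses of $[x,\infty)$ and $[\kappa x,\kappa x+1]$ is at most
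$$C\kappa^{-m/q}\exp\{-(x-\kappa x-1)A/2+C\kappa x\}.$$
This tends to 0 for a small fixed $\kappa$, which proves the claim.

For $\theta\in U_\delta$ we have $P_\theta(\|X_0\beta_0\|^2>2\delta^2n)\le e^{-cn}$. The identity (6) also holds for events depending on $\theta$. With Lemma 2 and Theorem 1, it gives $\|X_0\beta_0\|^2/n\rightsquigarrow0$.

Write $\vartheta=(\beta_0,\omega,\eta)$. For some $\delta_n\to0$, the posterior concentrates on the set where $\|u_S\|\le\delta_n$ and $\vartheta$ lies in
$$\mathcal H_n=\big\{|\omega-1|\le\delta_n,\ \ \|X_0\beta_0\|^2\le\delta_nn,\ \ |\eta-\bar\eta|\le\delta_n(\bar\eta+\sqrt n)\big\}.$$
We may take $\delta_n\gg(\bar\eta+\sqrt n)/n$. From now on we condition the posterior on this set.

*Step 2: removing the active columns.* We use the idea of the cavity method (Talagrand [17]). Let $Q$ be the probability measure on $\mathcal H_n$ proportional to the joint posterior density evaluated at $\beta_S=\beta_S^*$. It depends only on $(X_0,\varepsilon)$, which is independent of $X_S$. Put
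$$t=\sqrt n\,u_S,\qquad\Delta=\frac{X_S'\varepsilon}{\sqrt n},\qquad\Gamma_\vartheta=\frac{X_S'X_0\beta_0}{\omega^2\sqrt n},\qquad c_n=\frac{\bar\eta\,\nabla F(\beta_S^*)}{\sqrt n}.$$
Relative to $dt\,Q(d\vartheta)$, the conditioned posterior has density proportional to
$$\exp\Big[\frac{t'\Delta}{\omega^2}-\frac{\|X_St\|^2}{2n\omega^2}-t'\Gamma_\vartheta-\eta\{F(\beta_S^*+t/\sqrt n)-F(\beta_S^*)\}\Big].$$
Now $X_S'X_S/n\to I$ in probability, $\Delta=O_P(1)$, and $F$ is continuously differentiable near $\beta_S^*$. Hence the marginal density of $t$ is proportional to

$$Y(t)\exp\big\{t'(\Delta-c_n)-\|t\|^2/2+o_P(1)(1+\|t\|^2+\|c_n\|^2)\big\},\tag{19}$$

uniformly on $\|t\|\le\delta_n\sqrt n$, where $Y(t)=\int e^{-t'\Gamma_\vartheta}Q(d\vartheta)$.

Given $(X_0,\varepsilon)$, each $\Gamma_\vartheta$ is centered normal with covariance at most $C\delta_nI$. Therefore
$$EY(t)\le e^{C\delta_n\|t\|^2},\qquad E|Y(t)-1|\to0\ \text{ for each fixed }t.$$
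Jensen's inequality also gives $Y(t)\ge\exp(-\|t\|\int\|\Gamma_\vartheta\|\,dQ)=\exp\{-o_P(1)\|t\|\}$.

*Step 3: the two cases.* In case (a), $c_n=0$. By dominated convergence,
$$\int|Y(t)-1|e^{-\|t\|^2/4}dt\to0$$
in probability. Thus (19), after normalization, approaches the $N(\Delta,I)$ density in $L^1$. Since $\sqrt n(\hat\beta_S-\beta_S^*)=\Delta+o_P(1)$ and $\Delta$ converges in law to $N(0,I)$, both assertions of (a) follow.

In case (b), $\|c_n\|\to\infty$. After removing a factor free of $t$, (19) becomes
$$Y(t)\exp\big\{-\|t+c_n\|^2/2+o_P(1)(\|t\|^2+\|c_n\|^2)\big\}.$$
Its integral over $\|t+c_n\|\le1$ is at least $\exp\{-o_P(\|c_n\|^2)\}$.

Fix $\kappa>0$. On $\|t+c_n\|\ge\kappa\|c_n\|$ we have $\|t\|^2+\|c_n\|^2\le C_\kappa\|t+c_n\|^2$. With probability tending to 1, the integrand on this region is at most $Y(t)e^{-\|t+c_n\|^2/4}$. For large $n$, the expected integral of this bound is at most $Ce^{-\kappa^2\|c_n\|^2/16}$. Hence $\|t+c_n\|/\|c_n\|\rightsquigarrow0$, which is the limit stated in (b).

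In particular, for each $j\in S$, the posterior mass on one side of $\beta_j^*$ tends to 1 in probability. The coverage of the equal-tailed interval therefore tends to 0. □
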